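# PC POINTS, NORMAL CONES AND THE TOPOLOGICAL TYPES OF EFFICIENT POINT SETS

Claude

*Autonomous unpublished manuscript*

We study which topological spaces occur, in the norm topology, as efficient point sets of convex sets when a closed convex pointed ordering cone is given. In a reflexive Banach space the cone fails to be normal if and only if every nonempty nowhere locally compact Polish space is homeomorphic to the efficient point set of a weakly compact convex set. In the same spaces the vertex fails to be a point of continuity (PC point) of the cone if and only if every nonempty compact metrizable space is homeomorphic to the efficient point set of a closed convex set. For the positive cone of an infinite-dimensional separable Banach lattice, the efficient point sets of closed convex sets are, up to homeomorphism, exactly the Polish spaces if the lattice is reflexive, and exactly the coanalytic spaces otherwise. The main tool is a representation of nonempty nowhere locally compact Polish spaces as graphs of lower semicontinuous functions on the Hilbert cube.

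**Keywords:** PC points, normal cones, efficient points, connectivity, Polish spaces, vector optimization.

**AMS subject classification:** 90C29, 90C48, 46B40, 54H05

## 1 Introduction

Throughout, $X$ is a real Banach space ordered by a closed convex pointed cone $S$, so that $x\le y$ means $y-x\in S$. The *efficient point set* of $A\subset X$ is

$$\mathrm{Min}(A,S)=\{a\in A \mid A\cap(a-S)=\{a\}\}.$$

It carries the norm topology unless we say otherwise.

Bednarczuk and Song [3] obtained connectivity and contractibility of this set, for weakly compact convex $A$, from assumptions on points of continuity. Here we ask which spaces can occur as $\mathrm{Min}(A,S)$ without such assumptions. For reflexive $X$ the cones fall into three classes (Theorems 3 and 4).

- If $0$ is a PC point of $S$, the efficient point set of every closed convex set is connected.
- If $S$ is normal and $0$ is not a PC point of $S$, every compact metrizable space occurs as an open and closed part of the efficient point set of a weakly compact convex set. However, each such efficient point set with more than one point contains a nonconstant path.
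- If $S$ is not normal, every nonempty nowhere locally compact Polish space occurs as the *whole* efficient point set of a weakly compact convex set.

The last statement is our main result. It applies, for example, to the pointwise order of the Sobolev space $H^1(0,1)$, and it rests on a topological theorem proved in Section 3. In Section 6 we determine all topological types of efficient point sets of closed convex sets in infinite-dimensional separable Banach lattices. Earlier work is discussed at the beginning of the relevant sections.

## 2 PC points, normal cones and related notions

A point $a\in A$ is a *PC point* of $A$, written $a\in\mathrm{PC}(A)$, if every net in $A$ tending weakly to $a$ tends to $a$ in norm. The cone $S$ is *normal* if there is a constant $\nu$ such that $0\le x\le y$ implies $\|x\|\le\nu\|y\|$.

We write $S^+$ for the dual cone and $S^{+i}$ for the set of functionals in $X^*$ that are positive on $S\setminus\{0\}$. The cone *has a base* if $S^{+i}\neq\emptyset$. The set $\mathrm{Pos}(A,S)\subset\mathrm{Min}(A,S)$ consists of the points at which some member of $S^{+i}$ attains its minimum over $A$. Our starting point is the following result.

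**Theorem 1** ([3, Theorems 4 and 6], [16]) *In a locally convex space, let $S$ be a closed convex cone with a base, and let $A$ be a nonempty weakly compact convex set with $\mathrm{Min}(A,S)\subset\mathrm{PC}(A)$. Then $\mathrm{Pos}(A,S)$ and $\mathrm{Min}(A,S)$ are connected. If also $A+S$ has nonempty relative interior and the space carries a continuous, strictly increasing, strictly quasiconvex function, then $\mathrm{Min}(A,S)$ is contractible.*

A space is *Polish* if it is separable and completely metrizable. It is *coanalytic* if it is homeomorphic to the complement of an analytic set in a Polish space. It is *nowhere locally compact* if no point has a compact neighbourhood. The Hilbert cube $Q=[0,1]^{\mathbb N}$ is given the metric of the inner product norm $|y|=(\sum_{i\ge1}4^{-i}y_i^2)^{1/2}$.

Recall that every weakly null sequence of unit vectors has a basic subsequence (see [1]).

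**Lemma 1** *Let $X$ be reflexive.*

(a) *$0\notin\mathrm{PC}(S)$ if and only if $S$ contains a weakly null sequence of unit vectors.*

(b) *If $S$ is not normal, there are $0\le p_n\le u_n$ such that $\|u_n\|\to0$ and $(p_n)$ is a weakly null basic sequence of unit vectors. In particular, $0\in\mathrm{PC}(S)$ implies that $S$ is normal.*

**Proof.** (a) Suppose there is no such sequence. By the Eberlein–Šmulian theorem, $0$ is outside the weak closure of the set of unit vectors of $S$. Hence $\|s\|\le\max_i|f_i(s)|$ on $S$ for finitely many $f_i\in X^*$, and $0\in\mathrm{PC}(S)$. The converse is clear.

(b) Choose $0\le p_n\le u_n$ with $\|p_n\|=1$ and $\|u_n\|\to0$. Every weak cluster point $p$ of $(p_n)$ satisfies $0\le p\le0$. So $(p_n)$ is weakly null, and we pass to a subsequence. □

**Lemma 2** *Let $\dim X=\infty$ and $S\ne\{0\}$. There is a biorthogonal system $(e_i,e_i^*)_{i\ge0}$ with $\|e_i^*\|\le1$ and*

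$$|e_i^*(s)|\le e_0^*(s)\qquad(s\in S,\ i\ge0).$$

*If $S$ has a base, we can take $e_0^*\in S^{+i}$.*

**Proof.** Since $S^+$ separates the points of $X$, it contains linearly independent unit vectors $f_1,f_2,\dots$ We take $f_1$ not identically zero on $S$, and in $S^{+i}$ if this set is nonempty. Put $e_0^*=\sum2^{-k}f_k$ and choose $e_0$ with $e_0^*(e_0)=1$.

Given the pairs with indices below $j$, let $e_j^*$ be a nonzero finite combination $\sum c_kf_k$, with $|c_k|\le2^{-k}$, that vanishes at $e_0,\dots,e_{j-1}$. It cannot vanish on the complementary subspace $\bigcap_{i<j}\ker e_i^*$, so we find $e_j$ there. □

With such a system we associate the numbers $\alpha_i=2^{-i}/\|e_i\|\le2^{-i}$ and the continuous affine injection

$$J:Q\to X,\qquad J(y)=\sum_{i\ge1}\alpha_iy_ie_i .$$

**Lemma 3** *Let $X$ be separable and let $A\subset X$ be closed and convex. Then $\mathrm{Min}(A,S)$ is coanalytic. If $X$ is reflexive, it is Polish.*

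**Proof.** The set $A\setminus\mathrm{Min}(A,S)$ is a projection of the Borel set $\{(x,y)\in A^2\mid x-y\in S\setminus\{0\}\}$, so it is analytic.

Let $X$ be reflexive and let $(f_j)$ be dense in $X^*$. The sets $S_j=\{s\in S\mid \|s\|\le1,\ f_j(s)\ge1\}$ are weakly compact. By convexity, $A\setminus\mathrm{Min}(A,S)$ is the union of the closed sets $A\cap(A+S_j)$. So $\mathrm{Min}(A,S)$ is a $G_\delta$ set. □

## 3 Polish spaces as graphs of semicontinuous functions

Pytkeev [14] proved that every separable absolute Borel space that is not $\sigma$-compact admits a continuous bijection onto $Q$. For our purposes the bijection has to play the part of the identity map from the norm topology to the weak topology. We therefore need the finer topology to be determined by a lower semicontinuous function, which will become the norm. Graphs of semicontinuous functions are familiar from the theory of Erdős spaces (see [6]).

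In this section $E$ is a nonempty nowhere locally compact Polish space and $\Delta$ is the Cantor set.

**Lemma 4** *There is a compact metric space $(K,d)$ containing $E$ as a dense subset and having the following property. For every nonempty open $O\subset K$, every compact $M\subset\Delta$ and every $G_\delta$ set $P\subset M$, there are a compact set $C\subset O$ and a continuous map $q:C\to M$ such that $q^{-1}(P)=C\cap E$ and $q$ maps $C\cap E$ bijectively onto $P$.*

**Proof.** Let $W\subset\Delta^2$ be a $G_\delta$ set whose vertical sections run through all $G_\delta$ subsets of $\Delta$ [11, 22.3]. It is homeomorphic to a closed subset of $\mathbb N^{\mathbb N}$ [11, 7.8].

Let $(B_n)$ be a base of nonempty open sets of $E$. Compact subsets of $E$ are nowhere dense, so by Baire's theorem the closure of $B_n$ in $E$ is not $\sigma$-compact. By Hurewicz's theorem [11, 7.10] this closure contains a closed copy of $\mathbb N^{\mathbb N}$. Hence it contains a closed set $W_n$ admitting a homeomorphism $q_n:W_n\to W$.

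Regard $\Delta^2$ as a subset of $[0,1]$ and extend each $q_n$ to a continuous function $E\to[0,1]$. Let $K$ be a metrizable compactification of $E$ to which all these functions extend. If $C_n$ is the closure of $W_n$ in $K$, we obtain a continuous map $q_n:C_n\to\Delta^2$, and $C_n\cap E=W_n$.

Moreover, $q_n^{-1}(W)=W_n$. Indeed, let $w_k\in W_n$ tend to $c$, where $q_n(c)=q_n(w)$ and $w\in W_n$. Then $q_n(w_k)\to q_n(w)$, so $w_k\to w$ and $c=w$.

Given $O,M,P$, choose $n$ with $C_n\subset O$ and $\beta\in\Delta$ such that the section of $W$ at $\beta$ is $P$. Take $C=q_n^{-1}(\{\beta\}\times M)$ and let $q$ be the second coordinate of $q_n$. □

Fix such a $K$. It has no isolated points, and $K\setminus E$ is $\sigma$-compact.

Consider triples $(\pi,g,T)$ in which $\pi:K\to Q$ is a continuous surjection, $g:K\to\mathbb R$ is continuous and $T\subset Q$ is closed. Call a triple *admissible* if, for every $y\in T$, the fibre $\pi^{-1}(y)$ contains exactly one point of $E$, and this point is the unique minimizer of $g$ on the fibre. We want an admissible triple with $T=Q$.

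**Lemma 5** *Let $(\pi,g,T)$ be admissible and let $\delta:K\to[0,\infty)$ be continuous with zero set $Z=\pi^{-1}(T)$. Let $R\subset K\setminus E$ be compact and let $\varepsilon>0$. Then there is an admissible triple $(\pi',g',T')$ such that*

$$|\pi'-\pi|\le\delta,\qquad |g'-g|\le\delta,\qquad T\cup\pi'(R)\subset T',$$

*and the fibres of $\pi'$ over $Q\setminus T'$ have diameter less than $\varepsilon$.*

**Proof.** Put $K_0=K\setminus Z$ and $Q_0=Q\setminus T$. We may assume that these sets are nonempty. We shall first make $\pi$ injective on $K_0$. We then restore surjectivity by moving a thin subset of $K_0$ along segments that join points of $Q_0$ to their nearest points in the image.

The following device is used twice. Let $a,c$ be continuous maps of a metric space into $Q$ and let $\rho$ be a positive continuous function on it. Put

$$a'_i=(1-t_i)a_i+t_ic_i,\qquad t_i=\min\{1,i\rho\}.\tag{1}$$

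Then $a'$ is continuous, and $|a'-a|\le\rho$ because $\sum i^24^{-i}<1$. For each $x$, the sequences $a'(x)$ and $c(x)$ agree from some coordinate on.

*Step 1. Nearest points.* Define

$$\eta(y)=\min_{x\in K}\big(\delta(x)+|y-\pi(x)|\big).$$

This function is 1-Lipschitz, its zero set is $T$, and $\eta\circ\pi\le\delta$.

Take a countable family of continuous functions $K\to[0,1]$ that separates points and contains the constant $1$. Let the coordinates of $c:K\to Q$ list each of these functions infinitely often. Apply (1) on $K_0$ with $a=\pi$ and $\rho=(\eta\circ\pi)/10$, and extend the result by $\pi$ on $Z$. We obtain a continuous map $\psi:K\to Q$ with $|\psi-\pi|\le(\eta\circ\pi)/10$. It maps $K_0$ injectively into $Q_0$, and every point of $\psi(K_0)$ has infinitely many coordinates equal to $1$.

For $y\in Q$ put

$$N(y)=\{z\in K\mid |y-\psi(z)|=\mathrm{dist}(y,\psi(K))\}.$$

These sets are nonempty, and $\Gamma=\{(y,z)\mid z\in N(y)\}$ is compact. Let $(y,z)\in\Gamma$. Since $\pi$ is onto, $|y-\psi(z)|\le\eta(y)/10$. Hence $|y-\pi(z)|\le(\eta(y)+\eta(\pi(z)))/10$, and the Lipschitz property gives

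$$|y-\pi(z)|\le\tfrac29\min\{\eta(y),\eta(\pi(z))\}\le\tfrac29\delta(z).\tag{2}$$

In particular, $y\in Q_0$ if and only if $z\in K_0$. In that case

$$N\big((1-t)\psi(z)+ty\big)=\{z\}\qquad(0\le t<1).\tag{3}$$

Indeed, by strict convexity of the norm, $\psi(z)$ is the only point of $\psi(K)$ nearest to $(1-t)\psi(z)+ty$. Its only preimage under $\psi$ is $z$.

Writing $B(x,r)$ for an open ball in $K$, define

$$T'=T\cup\psi(R)\cup\{y\in Q\mid \mathrm{diam}\,N(y)\ge\varepsilon/4\},$$

$$\Omega=\{(x,y)\in K_0\times Q_0\mid N(y)\subset B(x,\varepsilon/8),\ |y-\pi(x)|<\delta(x)\}.$$

Compactness of $\Gamma$ shows that $T'$ is closed and $\Omega$ is open. Also $(x,\psi(x))\in\Omega$ for $x\in K_0$.

Call a nonempty open set $O\subset K_0$ *small* if

(a) $\mathrm{diam}\,O<\varepsilon/8$ and $\sup_O(g-\delta)<\inf_Og$,

(b) $(x,(1-t)\psi(x)+t\psi(z))\in\Omega$ for $x,z\in O$ and $0\le t\le1$,

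(c) $(x,(1-t)\psi(z)+ty)\in\Omega$ for $x,z\in O$, $(y,z)\in\Gamma$ and $0\le t<1$.

Every point of $K_0$ has a small neighbourhood. For (a) this follows from continuity, for (b) from the openness of $\Omega$, and for (c) from (2), (3) and the continuity of $\pi$ and $\delta$.

*Step 2. The set to be moved.* Let $(\xi,\zeta):\Delta\to\Gamma$ be a continuous surjection and put $M=\zeta^{-1}(K_0)=\xi^{-1}(Q_0)$. Take a locally finite cover of $K_0$ by small sets with compact closures in $K_0$. Partition $M$ into countably many nonempty compact open sets $M_l$, each mapped by $\zeta$ into a member $O_l$ of the cover.

A compact subset of $M$ meets only finitely many $M_l$. So each member of the cover is used finitely often, and $(O_l)$ is locally finite in $K_0$. As $R$ is nowhere dense, we can choose distinct points in the sets $O_l\setminus R$. They form a discrete set, and so have pairwise disjoint open neighbourhoods $O_l'\subset O_l\setminus R$.

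There is a continuous injection $\gamma:M\to\mathbb R$ with

$$\sup_{O_l}(g-\delta)<\gamma(m)<\inf_{O_l}g\qquad(m\in M_l).\tag{4}$$

To obtain it, embed the sets $M_l$ in these intervals one after another, avoiding the earlier images, which are compact and nowhere dense.

Let $P$ be the set of those $m\in M$ that minimize $\gamma$ on the compact set $\xi^{-1}(\xi(m))$. Then $\xi$ maps $P$ bijectively onto $Q_0$. The set $M\setminus P$ is a projection of the $\sigma$-compact set

$$\{(m,m')\in M^2\mid \xi(m)=\xi(m'),\ \gamma(m')<\gamma(m)\},$$

so $P$ is a $G_\delta$ set.

Apply Lemma 4 to $O_l'$, $M_l$ and $P\cap M_l$ for every $l$, and take the union of the resulting sets and maps. We obtain a set $C\subset K_0\setminus R$, closed in $K_0$, and a continuous map $q:C\to M$. We have $q^{-1}(P)=C\cap E$, and $q$ maps $C\cap E$ bijectively onto $P$. For each $x\in C$ there is an $l$ with $q(x)\in M_l$ and $x,\zeta(q(x))\in O_l$.

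*Step 3. The new maps.* Extend $\psi\circ\zeta\circ q$ and $\xi\circ q$ to continuous maps $a,b:K_0\to Q$. Let $H(x,t)$, $0\le t\le2$, be the piecewise affine path with values $\psi(x),a(x),b(x)$ at $t=0,1,2$. The function

$$\tau(x)=\sup\{t\in[0,2]\mid (x,H(x,s))\in\Omega\ \text{ for } 0\le s\le t\}$$

is positive and lower semicontinuous on $K_0$. By (b) and (c), it equals $2$ on $C$.

The insertion theorem for semicontinuous functions (see [7]) gives a continuous function $t_0$ on $K_0$ with $2\cdot1_C\le t_0\le\tau\cdot1_{K_0\setminus R}$. Put

$$\pi_1(x)=H\Big(x,\frac{t_0(x)}{1+\mathrm{dist}(x,C)}\Big).$$

Then $\pi_1=\xi\circ q$ on $C$ and $\pi_1=\psi$ on $R\cap K_0$. For $x\in K_0\setminus C$ the second argument of $H$ is less than $\tau(x)$, so $(x,\pi_1(x))\in\Omega$.

On the open set $U=K_0\setminus(C\cup R)$ modify $\pi_1$ by (1), with $c=0$ and

$$\rho(x)=\tfrac12\min\big\{\mathrm{dist}(x,K\setminus U),\ \mathrm{dist}\big((x,\pi_1(x)),(K\times Q)\setminus\Omega\big)\big\}.$$

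Extend the result by $\pi_1$ on $K_0\setminus U$ and by $\pi$ on $Z$, and call it $\pi'$. It is continuous on $K_0$, and

$$(x,\pi'(x))\in\Omega\qquad(x\in K_0\setminus C).\tag{5}$$

By (5), and by (c) with $t\to1$, we have $|\pi'-\pi|\le\delta$. So $\pi'$ is continuous on $K$. It is onto, since $\pi'(Z)=T$ and $\pi'(K_0)=\pi'(C)=Q_0$.

Put $g'=g$ on $Z\cup R$ and $g'=\gamma\circ q$ on $C$. By (4), $|g'-g|\le\delta$ on the closed set $Z\cup R\cup C$, and hence $g'$ is continuous there. Extend $g'-g$ continuously to $K$ and truncate it between $-\delta$ and $\delta$. This defines $g'$ on $K$.

*Step 4. The fibres.* Clearly $T\cup\pi'(R)\subset T'$. Over $T$ neither the fibres nor the values of $g$ have changed.

Let $y\in Q_0$. Every point $x$ of its fibre is within $\varepsilon/8$ of $N(y)$. This follows from (5) if $x\notin C$, and from $\zeta(q(x))\in N(y)$ if $x\in C$. So for $y\notin T'$ the fibre has diameter at most $\varepsilon/2$.

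Now let $y\in T'\setminus T$. Its fibre misses $U$. Otherwise (5) would give $\mathrm{diam}\,N(y)<\varepsilon/4$, and so $y\in\psi(R\cap K_0)$. Then $y$ would have infinitely many coordinates equal to $1$, whereas the points of $\pi'(U)$ have only finitely many nonzero coordinates.

Thus the fibre consists of $q^{-1}(\xi^{-1}(y))$ and at most one point $z\in R$, for which $\psi(z)=y$. Let $m$ be the point of $P$ with $\xi(m)=y$. Its unique preimage $x$ under $q$ is the only point of $E$ in the fibre. Since $\gamma$ is injective, $g'$ is larger than $g'(x)$ at all other points of $q^{-1}(\xi^{-1}(y))$. If $z$ is present, then $N(y)=\{z\}$, so $\zeta(m)=z$, and (4) gives $g'(x)=\gamma(m)<g(z)=g'(z)$. Hence the new triple is admissible. □

**Theorem 2** *Every nonempty nowhere locally compact Polish space $E$ is homeomorphic to the graph of a bounded lower semicontinuous function $\theta:Q\to\mathbb R$.*

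**Proof.** Write $K\setminus E=\bigcup_{k\ge1}R_k$ with $R_k$ compact. Map a Cantor subset of $K$ onto $Q$ and extend this map to a continuous surjection $\pi_0:K\to Q$. Put $g_0=0$, $T_0=\emptyset$ and $\delta_0=1$.

For $k\ge1$ obtain $(\pi_k,g_k,T_k)$ from the preceding triple by Lemma 5, with $\delta=\delta_{k-1}$, $R=R_k$ and $\varepsilon=1/k$. The sets $Z_k=\pi_k^{-1}(T_k)$ increase, and $R_k\subset Z_k$. To choose $\delta_k$, put

$$\lambda_k(x)=\min\big\{1,\ \mathrm{dist}\big(\pi_k(x),\,T_k\cup\pi_k(K\setminus B(x,1/k))\big)\big\}.$$

This function is lower semicontinuous, and its zero set is $Z_k$. Let $\delta_k$ be the greatest 1-Lipschitz minorant of $\min\{\delta_{k-1}/2,\lambda_k/5\}$. Its zero set is again $Z_k$.

The maps $\pi_k$ and $g_k$ converge uniformly to a continuous surjection $\pi$ and a continuous function $g$, with

$$|\pi-\pi_k|\le2\delta_k\le\tfrac25\lambda_k,\qquad |g-g_k|\le2\delta_k .$$

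It follows that $\pi^{-1}(T_k)=Z_k$ and that $(\pi,g)=(\pi_k,g_k)$ on $Z_k$. So the admissibility condition holds over every $T_k$.

Let $y\notin\bigcup T_k$ and $x,x'\in\pi^{-1}(y)$. If $d(x,x')\ge1/k$, then

$$0<\max\{\lambda_k(x),\lambda_k(x')\}\le|\pi_k(x)-\pi_k(x')|\le\tfrac25\big(\lambda_k(x)+\lambda_k(x')\big),$$

which is impossible. Hence the fibre is a single point. This point lies in no $R_k$, so it belongs to $E$. Thus $(\pi,g,Q)$ is admissible.

The function $\theta(y)=\min\{g(x)\mid\pi(x)=y\}$ is bounded and lower semicontinuous, and $(\pi,g)$ maps $E$ continuously and bijectively onto its graph. Suppose that $x_n,x\in E$ and $(\pi(x_n),g(x_n))\to(\pi(x),g(x))$. Every cluster point of $(x_n)$ in $K$ minimizes $g$ on the fibre through $x$, and so equals $x$. Therefore $x_n\to x$, and the bijection is a homeomorphism. □

## 4 Application of semicontinuous graphs to weakly compact convex sets

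Peleg [13] proved contractibility of efficient point sets of closed convex sets in $\mathbb R^n$. Sufficient conditions for connectivity or contractibility in infinite dimensions are given in [3], [8], [12], [16] and [17]. In the opposite direction, Daniilidis, De Bernardi and Miglierina [5] found a weakly compact convex subset of $\ell^2$ with an isolated efficient point that is not a limit of positive proper efficient points. We now prescribe the whole efficient point set.

**Lemma 6** *Let $X$ be reflexive, let $S$ be not normal, and let $\theta:Q\to\mathbb R$ be bounded and lower semicontinuous. There is a weakly compact convex set $A\subset X$ such that $\mathrm{Min}(A,S)$ is homeomorphic to the graph of $\theta$ in the norm topology and to $Q$ in the weak topology. If $S$ has a base, we can also have $\mathrm{Min}(A,S)=\mathrm{Pos}(A,S)$.*

**Proof.** Take $p_n,u_n$ from Lemma 1, and $e_i,e_i^*,\alpha_i,J$ from Section 2. Let $Y$ be the closed span of $(p_n)$, with basis projections $P_n$ and $P_0=0$. Following Kadec's renorming method, define an equivalent norm on $Y$ by

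$$\|x\|_0=\sum_{n\ge0}2^{-n}\|x-P_nx\|.$$

Suppose that $x_k\to x$ weakly in $Y$ and $\|x_k\|_0\to\|x\|_0$. Every summand is weakly lower semicontinuous, so each converges separately. Hence $\limsup\|x_k-x\|\le2\|x-P_nx\|$ for all $n$, and $x_k\to x$ in norm.

We may assume that $1\le\theta\le b$ for a constant $b$. Choose continuous functions $0=\theta_0<\theta_1<\theta_2<\cdots$ tending pointwise to $\theta$. Put $D(y,y')=\max_i\alpha_i|y_i-y_i'|$.

We construct indices $n_1<n_2<\cdots$ and continuous maps $w_j=w_{j-1}+b_jp_{n_j}$ from $Q$ to $Y$ with $\|w_j(y)\|_0=\theta_j(y)$, starting from $w_0=0$. Given $w_{j-1}$, consider the convex functions

$$\Phi_{n,y}(t)=\|w_{j-1}(y)+tp_n\|_0-\theta_j(y).$$

We have $\Phi_{n,y}(0)\le-\kappa$, where $\kappa=\min(\theta_j-\theta_{j-1})>0$. So $\Phi_{n,y}$ has a unique positive zero $\beta_n(y)$. This zero is at most $2b$, and to the right of it the slope is at least $\kappa/(2b)$. Consequently

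$$\frac{\kappa}{2b}|\beta_n(y)-\beta_n(y')|\le\|w_{j-1}(y)-w_{j-1}(y')\|_0+|\theta_j(y)-\theta_j(y')|.$$

By the Arzelà–Ascoli and Stone–Weierstrass theorems, there is a polynomial $c_j$ in finitely many coordinates such that $|\beta_n-c_j|\le2^{-j}$ on $Q$ for infinitely many $n$.

Choose a convex quadratic polynomial $h_j$ such that $c_j+h_j$ is convex on $Q$. Let $L_j\ge1$ bound $\sup|h_j|$ and the Lipschitz constants of $c_j$ and $h_j$ with respect to $D$. Among the infinitely many indices just found, choose $n_j>n_{j-1}$ with

$$L_j\|u_{n_j}\|\le2^{-j-3},\tag{6}$$

and put $b_j=\beta_{n_j}$. This completes the induction.

For each $y$ the bounded sequence $(w_j(y))$ has a weak cluster point, whose basis expansion must be $\sum b_j(y)p_{n_j}$. So this series converges to a point $w(y)$, and $\|w(y)\|_0=\theta(y)$. The map $w$ is bounded and has continuous coordinates. Since $Y$ is reflexive, $w$ is weakly continuous. Define

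$$G(y)=\sum_j\big(c_j(y)p_{n_j}+h_j(y)u_{n_j}\big),\qquad F=J+G,\qquad A=\overline{\mathrm{co}}\,F(Q).$$

The map $F-w$ is norm continuous, being the sum of a uniformly convergent series. So $F$ is weakly continuous and $A$ is weakly compact.

The $j$-th term of $G$ equals $(c_j+h_j)p_{n_j}+h_j(u_{n_j}-p_{n_j})$, a combination of vectors of $S$ whose coefficients are convex functions. Hence

$$F((1-t)y+ty')\le(1-t)F(y)+tF(y')\qquad(0\le t\le1).$$

Thus $F(Q)+S$ is convex. It is also weakly closed, so

$$A\subset F(Q)+S.\tag{7}$$

Consider the convex cone $S'=\{x\mid |e_i^*(x)|\le2e_0^*(x)\text{ for all }i\ge1\}$, which contains $S$. We claim that

$$F(y)-F(y')\in S'\quad\text{implies}\quad y=y'.\tag{8}$$

For $i\ge0$, both $|e_i^*(p_n)|$ and $|e_i^*(u_n)|$ are at most $e_0^*(u_n)\le\|u_n\|$. By (6), $|e_i^*(G(y)-G(y'))|\le D(y,y')/4$. Since $e_0^*\circ J=0$, the assumption in (8) gives

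$$\alpha_i|y_i-y_i'|-\tfrac14D(y,y')\le\tfrac12D(y,y')\qquad(i\ge1).$$

Taking the maximum over $i$ yields $D(y,y')=0$, as claimed.

By (7), every efficient point of $A$ lies in $F(Q)$. Conversely, if $a\in A$ and $a\le F(y)$, then $F(y')\le a\le F(y)$ for some $y'$, and (8) gives $a=F(y)$. So $\mathrm{Min}(A,S)=F(Q)$.

By (8), $F$ is injective, and hence a homeomorphism of $Q$ onto $F(Q)$ with the weak topology. Further, $F(y_k)\to F(y)$ in norm if and only if $y_k\to y$ and $w(y_k)\to w(y)$ in norm. By the property of $\|\cdot\|_0$ proved above, this means that $y_k\to y$ and $\theta(y_k)\to\theta(y)$. So $F(Q)$ is homeomorphic in norm to the graph of $\theta$.

Finally, let $e_0^*\in S^{+i}$. Then $S\setminus\{0\}\subset\mathrm{int}\,S'$ and $0\notin\mathrm{int}\,S'$. By (7) and (8), $A$ misses $F(y)-\mathrm{int}\,S'$. A functional separating these sets can be taken positive on $\mathrm{int}\,S'$, and it then attains its minimum over $A$ at $F(y)$. So $F(y)\in\mathrm{Pos}(A,S)$. □

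The next lemma shows that normal cones behave differently. Its proof is a parametric version of the usual descent argument of Bishop–Phelps type, and it uses the approximate sections that appear in the definition of strict minimality (see [3]).

**Lemma 7** *Let $X$ be reflexive, $S$ normal, $A$ weakly compact and convex, and $a,b\in\mathrm{Min}(A,S)$. There are norm continuous paths $r_k:[0,1]\to\mathrm{Min}(A,S)$ with $r_k(0)\to a$ and $r_k(1)\to b$ weakly. If $0\in\mathrm{PC}(S)$, both convergences hold in norm.*

**Proof.** For $x\in A$ and $\delta>0$ put

$$A(x,\delta)=\{y\in A\mid\mathrm{dist}(x-y,S)<\delta\},\qquad \rho(x,\delta)=\sup_{y\in A(x,\delta)}\|y-x\|.$$

The sets $A(x,\delta)$ are convex. Contraction towards $x$ shows that $\rho(x,6\delta)\le6\rho(x,\delta)$.

Fix $\varepsilon>0$ and put $\varepsilon_n=2^{-n}\varepsilon$ and $x_0(t)=(1-t)a+tb$. Given a path $x_n$ in $A$, divide $[0,1]$ by points $t_i$ into intervals on which $x_n$ oscillates by less than $\varepsilon_n$. Choose

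$$y_i\in A(x_n(t_i),\varepsilon_n)\quad\text{with}\quad\|y_i-x_n(t_i)\|\ge\tfrac12\rho(x_n(t_i),\varepsilon_n).$$

Let $x_{n+1}$ be the piecewise affine path with $x_{n+1}(t_i)=y_i$.

Fix $t$. The point $x_{n+1}(t)$ is a convex combination of two of the $y_i$, both of which lie in $A(x_n(t),2\varepsilon_n)$. So $x_{n+1}(t)$ lies in this set too. Let $y_i$ be one of the two with weight at least $1/2$. Normality gives

$$\|y_i-x_n(t)\|\le2\nu\big(\|x_{n+1}(t)-x_n(t)\|+2\varepsilon_n\big)+2\varepsilon_n .$$

Put $\rho_n(t)=\rho(x_n(t),5\varepsilon_n)$. Then

$$\rho_n(t)\le\rho(x_n(t_i),6\varepsilon_n)+\varepsilon_n\le12\|y_i-x_n(t)\|+13\varepsilon_n .$$

Write $x_n(t)-x_{n+1}(t)=s_n+v_n$ with $s_n\in S$ and $\|v_n\|<2\varepsilon_n$. The partial sums of $\sum s_n$ are bounded and increasing. Any two of their weak cluster points dominate each other, so they converge weakly. By normality they converge in norm [15, V.4.3]. Thus $x_n(t)$ tends to a point $r(t)\in A$, and the two estimates above give $\rho_n(t)\to0$. Also $\mathrm{dist}(x_n(t)-r(t),S)\le4\varepsilon_n$.

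Suppose that $\|x_n(t')-x_n(t)\|<\varepsilon_n$, $y\in A$ and $y\le r(t')$. Then $y\in A(x_n(t),5\varepsilon_n)$, so $\|y-x_n(t)\|\le\rho_n(t)$. Taking $t'=t$ shows that $r(t)$ is efficient. Taking $y=r(t')$ shows that $r$ is continuous at $t$.

Let $r_k$ be the path obtained for $\varepsilon=1/k$. Then $r_k(0)=a-s_k'+v_k'$ with $s_k'\in S$ and $\|v_k'\|\to0$. All weak cluster points of $(r_k(0))$ lie in $A\cap(a-S)=\{a\}$, so $r_k(0)\to a$ and $s_k'\to0$ weakly. If $0\in\mathrm{PC}(S)$, these convergences hold in norm. The same applies at $t=1$. □

**Theorem 3** *Let $S$ be a closed convex pointed cone in a reflexive Banach space $X$. The following are equivalent:*

(i) *$S$ is not normal,*

(ii) *for some weakly compact convex $A\subset X$, the set $\mathrm{Min}(A,S)$ is totally disconnected and has more than one point,*

(iii) *every nonempty nowhere locally compact Polish space is homeomorphic to $\mathrm{Min}(A,S)$ for some weakly compact convex $A\subset X$.*

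*In* (iii) *the set $\mathrm{Min}(A,S)$ can be chosen to be a Hilbert cube in the weak topology and, if $S$ has a base, to coincide with $\mathrm{Pos}(A,S)$.*

**Proof.** Theorem 2 and Lemma 6 give (i) ⇒ (iii) and the last assertion. The space of irrationals gives (iii) ⇒ (ii). If $S$ is normal and $a\ne b$ are efficient points, the paths $r_k$ of Lemma 7 are nonconstant for large $k$. This gives (ii) ⇒ (i). □

**Corollary 1** *Let $X$ be separable and reflexive, and let $S$ be not normal.*

(a) *A nonempty nowhere locally compact space is homeomorphic to the efficient point set of a weakly compact convex subset of $X$ if and only if it is Polish.*

(b) *The homotopy types of the efficient point sets of nonempty weakly compact convex subsets of $X$ are exactly those of the nonempty Polish spaces.*

**Proof.** These efficient point sets are nonempty by Zorn's lemma and Polish by Lemma 3. Now apply Theorem 3. For (b), note that $E\times\mathbb R^{\mathbb N}$ is nowhere locally compact and homotopy equivalent to $E$. □

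**Remark 1** The cone of nonnegative functions in $H^1(0,1)$ is not normal, as the inequalities $0\le(1+\sin nt)/n\le2/n$ show. It has a base and nonempty interior, and $x\mapsto\int_0^1e^{x(t)}dt$ is continuous, strictly convex and strictly increasing. So in this space the sets of Theorem 3 satisfy every assumption of Theorem 1 except possibly $\mathrm{Min}(A,S)\subset\mathrm{PC}(A)$. Without this one assumption, every nonempty Polish homotopy type occurs.

**Remark 2** Some restriction on the Polish space in Theorem 3 is necessary. If $S$ has a base, Theorem 1 applied to the weak topology shows that $\mathrm{Min}(A,S)$ is weakly connected. It therefore cannot be a disconnected compact space in norm. We do not classify the efficient point sets of weakly compact convex sets that have points of local compactness.

## 5 Application of PC points to the characterization of connectivity

In a Banach space, $0\in\mathrm{PC}(S)$ holds exactly when $S$ has a bounded base (see [4]). The example in [5] concerns one cone without this property, namely $\ell^2_+$. In that example infinitely many coordinates share one bound, so that one of them can always be improved. We use the same device for arbitrary cones in this section and for lattices in the next.

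**Theorem 4** *Let $S$ be a closed convex pointed cone in a reflexive Banach space $X$. The following are equivalent:*

(i) *$0\notin\mathrm{PC}(S)$,*

(ii) *every nonempty compact metrizable space is homeomorphic to $\mathrm{Min}(A,S)$ for some closed convex $A\subset X$,*

(iii) *every nonempty compact metrizable space is homeomorphic to an open and closed subset of $\mathrm{Min}(A,S)$ for some weakly compact convex $A\subset X$,*

(iv) *$\mathrm{Min}(A,S)$ is disconnected for some closed convex $A\subset X$.*

**Proof.** (i) ⇒ (ii). Take $e_i,e_i^*,\alpha_i,J$ from Section 2. By Lemma 1 there is a basic sequence of unit vectors $s_n\in S$ with $\sum e_0^*(s_n)\le1/4$. Let $K\subset Q$ be nonempty and compact, and put $\langle y,z\rangle=\sum\alpha_i^2y_iz_i$. On the compact convex set

$$C=\{(y,t)\in Q\times\mathbb R\mid\tfrac12\langle y,y\rangle\le t\le1\}$$

consider, for $z\in K$, the affine functions

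$$\ell_z(y,t)=t-\langle y,z\rangle+\tfrac12\langle z,z\rangle=\big(t-\tfrac12\langle y,y\rangle\big)+\tfrac12\langle y-z,y-z\rangle .$$

Each $\ell_z$ is nonnegative and vanishes only at $(z,\frac12\langle z,z\rangle)$. The function $h=\min_{z\in K}\ell_z$ is continuous and concave. Let $A$ consist of all points

$$x=J(y)+te_0-\sum\lambda_ns_n,\qquad(y,t)\in C,\quad0\le\lambda_n\le h(y,t),$$

for which the series converges. This set is convex. It is closed because $C$ is compact and the coefficient functionals of $(s_n)$ are continuous on its closed span.

Suppose that $h(y,t)>0$. Since $\lambda_n\to0$, some $\lambda_n$ can be increased, and so $x$ is not efficient. Thus every efficient point has the form $a(z)=J(z)+\frac12\langle z,z\rangle e_0$ with $z\in K$.

Conversely, let $z\in K$. The functional $f_z=e_0^*-\sum_{i\ge1}\alpha_iz_ie_i^*$ satisfies $0\le f_z\le2e_0^*$ on $S$. For $x\in A$ as above,

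$$f_z(x)-f_z(a(z))\ge\ell_z(y,t)-\tfrac12h(y,t)\ge\tfrac12\ell_z(y,t).$$

So $a(z)$ is the unique minimizer of $f_z$ on $A$, and it is efficient. Hence $\mathrm{Min}(A,S)=a(K)$, which is homeomorphic to $K$.

(ii) ⇒ (iii). Suppose that $A$ is closed and convex and that its efficient points have norm at most $r$. Put $A'=\{x\in A\mid\|x\|\le r+1\}$. By convexity, an efficient point of $A'$ of norm less than $r+1$ is efficient in $A$. So $\mathrm{Min}(A,S)$ is open and closed in $\mathrm{Min}(A',S)$.

(iii) ⇒ (iv). Use a two-point space.

(iv) ⇒ (i). Let $0\in\mathrm{PC}(S)$, let $A$ be closed and convex, and let $a,b\in\mathrm{Min}(A,S)$. The set

$$A'=\{x\in A\mid\mathrm{dist}(x,\mathrm{co}\{a,b\}-S)\le1\}$$

is closed and convex, and $a,b\in\mathrm{Min}(A',S)\subset\mathrm{Min}(A,S)$.

It is also bounded. Otherwise it contains points $x_n=z_n-v_n$ with $(z_n)$ bounded, $v_n\in S$ and $\|v_n\|\to\infty$. A subsequence of $v_n/\|v_n\|$ tends weakly to some $v\in S$, and $v\ne0$ because $0\in\mathrm{PC}(S)$. Along this subsequence the points $a+(x_n-a)/\|v_n\|$ eventually lie in $A$ and tend weakly to $a-v$. This contradicts the efficiency of $a$.

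By Lemmas 1 and 7, there are paths in $\mathrm{Min}(A,S)$ whose endpoints are arbitrarily close in norm to $a$ and $b$. So no partition of $\mathrm{Min}(A,S)$ into two open sets separates $a$ from $b$, and $\mathrm{Min}(A,S)$ is connected. □

## 6 Application to Banach lattices

For lattice cones the efficient point sets of closed convex sets can be classified completely. Related representation results are known for extreme points: see Haydon [9] for Polish spaces and Kaufman [10] for coanalytic sets. As is usual in that theory, we replace points by Dirac measures.

**Theorem 5** *Let $X$ be an infinite-dimensional separable Banach lattice with positive cone $S$, and let $E$ be a topological space.*

(a) *If $X$ is reflexive, $E$ is homeomorphic to $\mathrm{Min}(A,S)$ for some closed convex $A\subset X$ if and only if $E$ is Polish.*

(b) *If $X$ is not reflexive, $E$ is homeomorphic to $\mathrm{Min}(A,S)$ for some closed convex $A\subset X$ if and only if $E$ is coanalytic.*

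**Proof.** Necessity is Lemma 3. For sufficiency we may assume that $E\subset Q$.

Choose a sequence of disjoint positive unit vectors in $X$. It is an unconditional basis of its closed span $Y$, which is ordered coordinatewise. In case (b) we can take $Y$ lattice isomorphic to $c_0$ or $\ell^1$ [2, Theorem 4.71], and we identify it with that space. Split the basis into four infinite sequences $(a_j)$, $(a_j')$, $(s_n)$ and $(v_k)$.

Let $\mathcal P$ be the weak* compact convex set of probability measures on $Q$, and let $(f_j)$ be dense in the unit ball of $C(Q)$. For $\mu\in\mathcal P$ put

$$I(\mu)=\sum_j2^{-j}\Big(\int f_j\,d\mu\Big)(a_j-a_j'),\qquad V(\mu)=\int|y|^2d\mu-\Big|\int y\,d\mu\Big|^2 .$$

The map $I$ is an affine embedding, and distinct points of its range are incomparable. The function $V$ is continuous, concave and nonnegative, and it vanishes exactly at the Dirac measures $\delta_y$. It suffices to construct $A$ with $\mathrm{Min}(A,S)=\{I(\delta_y)\mid y\in E\}$. All series below are required to converge.

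(a) Write $Q\setminus E=\bigcup F_k$ with $F_k$ closed. The function $h(\mu)=V(\mu)+\sum2^{-k}\mu(F_k)$ is concave and upper semicontinuous. Hence

$$A=\Big\{I(\mu)-\sum\lambda_ns_n\ \Big|\ \mu\in\mathcal P,\ 0\le\lambda_n\le h(\mu)\Big\}$$

is closed and convex. Comparable points of $A$ have the same $\mu$. If $h(\mu)>0$, some $\lambda_n$ can be increased, so no point with this $\mu$ is efficient. If $h(\mu)=0$, the only point with this $\mu$ is $I(\mu)$, and it is efficient. Finally, $h(\mu)=0$ means that $\mu=\delta_y$ with $y\in E$.

(b) By [11, 25.7] there are closed sets $F_\sigma\subset Q$, indexed by the finite sequences $\sigma$ of positive integers, with $F_\emptyset=Q$ and

$$Q\setminus E=\bigcup_{\beta\in\mathbb N^{\mathbb N}}\ \bigcap_nF_{\beta|n}.$$

Call a family $m=(m_\sigma)$ a *$\mu$-flow* if

$$0\le m_\sigma\le\mu(F_\sigma),\qquad m_\sigma=\sum_km_{(\sigma,k)}\qquad\text{for all }\sigma.$$

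A nonzero flow has $m_\emptyset>0$ and is positive along some infinite branch. Conversely, if $y\in\bigcap_nF_{\beta|n}$, the indicator of the branch $\beta$ is a $\delta_y$-flow. Thus a nonzero $\delta_y$-flow exists if and only if $y\notin E$.

After enumerating the indices, $\hat m=(2^{-|\sigma|}m_\sigma)$ belongs to $\ell^1_+$, where $|\sigma|$ is the length of $\sigma$. The flow equations are continuous linear conditions on $\hat m$, and the functions $\mu\mapsto\mu(F_\sigma)$ are affine and upper semicontinuous. So the pairs $(\mu,\hat m)$ form a closed convex subset of $\mathcal P\times\ell^1$.

Define a positive injective operator $L:\ell^1\to Y$ by

$$L\xi=\sum_k\xi_kv_k\quad\text{if }Y=\ell^1,\qquad L\xi=\sum_k\Big(\sum_{l\ge k}\xi_l\Big)v_k\quad\text{if }Y=c_0.$$

If $\xi^n\ge0$ and $L\xi^n$ converges, then $\xi^n$ converges in $\ell^1$. In the second case this holds because the coordinates of $\xi^n$ converge and their tail sums are uniformly small. Consequently

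$$A=\Big\{I(\mu)-L\hat m-\sum\lambda_ns_n\ \Big|\ \mu\in\mathcal P,\ m\text{ is a }\mu\text{-flow},\ 0\le\lambda_n\le V(\mu)+m_\emptyset\Big\}$$

is closed and convex.

As before, comparable points have the same $\mu$, and points with $V(\mu)+m_\emptyset>0$ are not efficient. The remaining points are the $I(\delta_y)$. Such a point is efficient exactly when there is no nonzero $\delta_y$-flow, that is, when $y\in E$. □

Part (a) covers $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$. Part (b) covers $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$.

**Corollary 2** *Let $X$ be an infinite-dimensional separable Banach lattice, ordered by its positive cone.*

(a) *$X$ is reflexive if and only if no closed convex subset of $X$ has an efficient point set homeomorphic to the rationals.*

(b) *If $X$ is reflexive, every Polish space is homeomorphic to an open and closed subset of the efficient point set of a weakly compact convex subset of $X$.*

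**Proof.** The space of rationals is coanalytic and not Polish, which gives (a). The efficient point sets constructed in Theorem 5 are bounded, so the truncation used for (ii) ⇒ (iii) in Theorem 4 gives (b). □

## REFERENCES

[1] F. Albiac, N. J. Kalton. Topics in Banach Space Theory. Springer, New York, 2006.

[2] C. D. Aliprantis, O. Burkinshaw. Positive Operators. Springer, Dordrecht, 2006.

[3] E. Bednarczuk, W. Song. PC points and their application to vector optimization. *Pliska Stud. Math. Bulgar.* **12** (1998), 21-30.

[4] A. Daniilidis. Arrow-Barankin-Blackwell theorems and related results in cone duality: a survey. In: Optimization, Lecture Notes in Econom. and Math. Systems, vol. **481**, Springer, Berlin, 2000, pp. 119-131.

[5] A. Daniilidis, C. A. De Bernardi, E. Miglierina. ABB theorems: results and limitations in infinite dimensions. arXiv:2407.10509, 2024.

[6] J. J. Dijkstra, J. van Mill. Characterizing complete Erdős space. *Canad. J. Math.* **61** (2009), 124-140.

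[7] R. Engelking. General Topology. Heldermann, Berlin, 1989.

[8] X. H. Gong. Connectedness of efficient solution sets for set-valued maps in normed spaces. *J. Optim. Theory Appl.* **83** (1994), 83-96.

[9] R. Haydon. A new proof that every Polish space is the extreme boundary of a simplex. *Bull. London Math. Soc.* **7** (1975), 97-100.

[10] R. Kaufman. Co-analytic sets and extreme points. *Bull. London Math. Soc.* **19** (1987), 72-74.

[11] A. S. Kechris. Classical Descriptive Set Theory. Springer, New York, 1995.

[12] D. T. Luc. Contractibility of efficient point sets in normed spaces. *Nonlinear Anal.* **15** (1990), 527-535.

[13] B. Peleg. Topological properties of the efficient point set. *Proc. Amer. Math. Soc.* **35** (1972), 531-536.

[14] E. G. Pytkeev. Upper bounds of topologies. *Math. Notes* **20** (1976), 831-837.

[15] H. H. Schaefer. Topological Vector Spaces. Springer, New York, 1971.

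[16] W. Song. On the connectivity of efficient point sets. *Appl. Math.* **25** (1998), 121-127.

[17] X. Y. Zheng. Contractibility and connectedness of efficient point sets. *J. Optim. Theory Appl.* **104** (2000), 717-737.
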